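# On the Computational Intractability of SHAP for (Almost) Every Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing Shapley additive explanations (SHAP) for neural networks is hard in the worst case. The known proofs use specially constructed networks, so they leave room for an exact algorithm that works on typical ones. We rule this out in the following sense. Take *any* ReLU or sigmoid network with a fixed number $d\ge2$ of hidden layers and bounded layer norms, and add Gaussian noise of arbitrarily small constant magnitude to its parameters. Computing the Interventional, Conditional or global Baseline SHAP explanation of the resulting network under uniform features is #P-hard. This holds even if the algorithm must succeed on only 1% of the perturbations, and it covers randomly initialized networks as a special case. For ReLU networks of size $N$ we also prove a nearly tight bound. Under the randomized Exponential Time Hypothesis, $b=N^\gamma$ bits of accuracy require time $2^{b/\mathrm{polylog}\,N}$, while sampling takes time $2^{O(b)}$. The proof turns an algorithm that works near any one bounded network into an algorithm that works near a network containing a planted Boolean circuit.

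**Table 1.** Complexity of computing a SHAP explanation to $b=N^\gamma$ bits under uniform features, for fixed $\gamma\in(0,1]$. Each entry concerns the perturbation of an arbitrary bounded network. The main results are in bold.

| Model | Upper bound | Lower bound, for any constant success probability |
|---|---|---|
| Sigmoid, one hidden layer | polynomial | — |
| Sigmoid, $d\ge2$ hidden layers | $2^{O(b)}$ | **#P-hard** |
| ReLU, $d\ge2$ hidden layers | $2^{O(b)}$ | **#P-hard; time $2^{b/\mathrm{polylog}\,N}$ under randomized ETH** |

SHAP (Lundberg and Lee, 2017) distributes a model's prediction among its input features. Exact polynomial-time algorithms are known for several structured models (Van den Broeck et al., 2022; Arenas et al., 2023). Marzouk, Bassan, Katz and de la Higuera (2025a) mapped the complexity across SHAP variants, models and distributions. They proved tractability for weighted automata and worst-case hardness for several kinds of neural networks. Later work obtained exact algorithms for narrow binarized networks (Marzouk et al., 2025b) and a branch-and-bound method for general networks (Boetius et al., 2026).

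As Boetius et al. point out, worst-case hardness does not settle whether exact SHAP can be efficient in practice. The hard networks encode a formula or a voting game in their weights, and trained networks are not built that way. The usual test of whether hard instances are exceptional is smoothed analysis (Spielman and Teng, 2004). A smoothed lower bound normally shows that *some* instance stays hard after perturbation. We show that *every* bounded network is hard after perturbation, including one that was easy before.

**Our contributions.**

- *On the positive side,* Section 2 records two simple upper bounds.
- *On the negative side,* Section 3 proves #P-hardness near every bounded network, and a nearly tight exponential lower bound for ReLU networks. To our knowledge, these are the first average-case hardness results for SHAP on neural networks.
- Section 4 gives the reduction behind both results. It moves an algorithm from the neighborhood of one network to the neighborhood of another.

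### Key Takeaways

1. **Hard networks are typical.** In the Gaussian neighborhood of any bounded network with at least two hidden layers, no efficient exact algorithm covers a constant fraction of the networks, unless the polynomial hierarchy collapses.
2. **Sampling is nearly optimal at high accuracy.** For ReLU networks, access to the weights improves the exponent of Monte Carlo estimation by at most a polylogarithmic factor.
3. **For sigmoid networks with moderate weights, hardness begins exactly at the second hidden layer.**

The proofs not given in the main text are in the appendix.

## 1 Background

### 1.1 Model Types

Let $\sigma$ be the ReLU or the sigmoid function. A network has $n$ inputs, $d$ hidden layers of width $m$, and one linear output. Its parameters $\theta=(\theta^1,\dots,\theta^{d+1})$ are affine maps $\theta^\ell(h)=W^\ell h+a^\ell$. On $x\in\{\pm1\}^n$ it computes

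$$h^0=x,\qquad z^\ell=\theta^\ell(h^{\ell-1}),\qquad h^\ell=\sigma(z^\ell),\qquad f_\theta(x)=\theta^{d+1}(h^d).$$

Norms are Euclidean for vectors and spectral for matrices. We call $\theta$ **$B$-bounded** if $\|W^\ell\|\le B$ and $\|a^\ell\|\le B\sqrt m$ for all $\ell$. The network has **size** $N$ if $N\le n,m\le N^\kappa$, where $\kappa\ge1$ is a fixed constant.

### 1.2 Distributions

Features are uniform on $\{\pm1\}^n$. This distribution belongs to the independent, Markovian and hidden Markov families, so our lower bounds apply to algorithms for any of them.

Fix a constant $\tau>0$. The **perturbation** $G$ is a parameter vector with independent entries. The weights and biases of $G^\ell$ have law $\mathcal N(0,\tau^2/n_\ell)$, where $n_\ell$ is the fan-in: $n_1=n$, and $n_\ell=m$ otherwise. We study the network $\theta+G$.

With high probability, $G$ changes each hidden-to-hidden matrix by $O(\tau)$ in spectral norm. For $\theta=0$ we get the usual Gaussian initialization, with the biases drawn like the weights.

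### 1.3 The Shapley Values

For a value function $v$ on subsets of $[n]$, the Shapley value of feature $i$ is

$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S\cup\{i\})-v(S)\bigr).$$

Fix any point $x^*\in\{\pm1\}^n$. We consider three variants from Marzouk et al. (2025a).

- *Local Interventional SHAP* uses $v(S)=\mathbb E_x f(x^*_S;x_{\bar S})$.
- *Local Conditional SHAP* uses $v(S)=\mathbb E[f(x)\mid x_S=x_S^*]$. Under our distribution it equals the interventional variant.
- *Global Baseline SHAP* with baseline $x^*$ is the average over $x$ of the Shapley values of $v(S)=f(x_S;x^*_{\bar S})$.

Put $F(\theta)=\mathbb E_xf_\theta(x)$. In each case the efficiency axiom gives

$$\sum_i\phi_i=\pm\bigl(f_\theta(x^*)-F(\theta)\bigr),\tag{1}$$

with the minus sign for the global variant.

**Definition 1.** A **$(b,\delta)$-solver at $\theta$** is a randomized algorithm that receives $\theta+G$ and returns all $n$ SHAP values of $f_{\theta+G}$ to within $2^{-b}$, with probability at least $\delta$ over $G$ and its own coins. The variant may be any one of the three above. A **$(b,\delta)$-estimator at $\theta$** for a real function of the parameters is defined in the same way.

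**Conventions.** Algorithms read polynomially many binary digits of each parameter. Our reductions only add rational vectors to a Gaussian vector, so they can produce these digits with exponentially small statistical error.

The quantities $\sigma,d,B,\tau,\kappa,\delta$ and $\gamma$ are fixed. The positive constants $C,c$ depend only on them and may change between occurrences. We take $N$ sufficiently large, and logarithms have base 2.

## 2 Positive Complexity Results

The following bounds use standard tools. They show how close the lower bounds are to optimal.

**Proposition 1.** *Let $\theta$ be $B$-bounded of size $N$. There is a $(b,0.99)$-solver at $\theta$ with running time $4^bN^{O(1)}$. For sigmoid networks with one hidden layer, there is one with running time polynomial in $N$ and $b$.*

*Proof.* With probability $1-o(1)$, all parameters, preactivations and outputs of $\theta+G$ are bounded by $N^C$. Each SHAP value is an expected difference of two outputs. Sampling and Hoeffding's inequality give the first claim.

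The sigmoid is analytic and bounded on $|\operatorname{Im}z|\le1$. On $[-N^C,N^C]$ it is therefore within any prescribed error $2^{-b}N^{-O(1)}$ of a Chebyshev interpolant of degree $\mathrm{poly}(N,b)$. A polynomial in a linear form is computed by a polynomial-size weighted automaton, which tracks the position and the powers of the partial sum. So the network is uniformly within $2^{-b-1}$ of a polynomial-size weighted automaton, and their SHAP values differ by at most $2^{-b}$. Interventional and Baseline SHAP of weighted automata, local and global, take polynomial time under hidden Markov distributions (Marzouk et al., 2025a, Theorem 1). ∎

## 3 Negative Complexity Results

Throughout this section, $d\ge2$, and $B,\tau,\delta>0$ and $\gamma\in(0,1]$ are arbitrary constants. Let $(\theta_N)$ be **any** sequence of $B$-bounded networks, where $\theta_N$ has size $N$ and rational parameters of polynomial bit length. Let $(x_N^*)$ be any sequence of points.

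Both theorems follow from the next proposition, proved in Appendix G. It says that a solver at an arbitrary bounded network can count the solutions of formulas unrelated to that network.

**Proposition 2.** *Let $\Psi_1,\dots,\Psi_M$ be 3-CNF formulas, each with exactly $s$ clauses over $x_1,\dots,x_s$. Let $\nu\in[s]$, let $\omega_1,\dots,\omega_M\in[0,1]$ be rational, and let $r\ge Ms+\log N$. Put*

$$q=\begin{cases}\lceil C\sqrt r\,\rceil&\text{for ReLU},\\ \lceil Cr\rceil&\text{for sigmoid},\end{cases}\qquad\qquad K=C\sqrt M\,q\,\frac s\nu .$$

*Suppose that $K^2(\log N)^{2d+6}\le b\le N$. Given a $B$-bounded $\theta$ of size $N$ and oracle access to a $(b,\delta)$-solver at $\theta$, a polynomial-time algorithm does the following with probability at least $\delta^*=\delta^*(\delta,d)>0$. It outputs a number within $2^{-r}$ of $\sum_i\omega_ip_i$, for some numbers $p_i$ satisfying*

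$$\Pr_x[x\text{ satisfies }\Psi_i]\le p_i\le\Pr_x[x\text{ violates fewer than }\nu\text{ clauses of }\Psi_i].$$

### 3.1 When SHAP is #P-Hard

**Theorem 1.** *Let $\sigma$ be ReLU or sigmoid. Suppose that $\mathcal A$ is an $(\lceil N^\gamma\rceil,\delta)$-solver at $\theta_N$ for all large $N$. Then every #P function can be computed in bounded-error randomized polynomial time, given oracle access to $\mathcal A$ and the pair $(\theta_N,x_N^*)$ for one $N$ polynomial in the input length.*

A polynomial-time solver thus implies $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$. It implies $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$ when the sequences are polynomial-time constructible, as for random initialization with $x^*=(1,\dots,1)$. Some hypothesis on $\theta_N$ is necessary, since a ReLU network with sufficiently negative biases remains constant after perturbation.

*Proof.* Pad a given 3-CNF formula with tautologies and unused variables, so that it has $s$ clauses and $s$ variables. Apply Proposition 2 with $M=\nu=\omega_1=1$, $r=2s$ and $N=\lceil s^{5/\gamma}\rceil$. Here $K^2=O(s^4)$, so the hypotheses hold for large $s$. Rounding gives the number of satisfying assignments with probability at least $\delta^*$.

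Counting 3-CNF solutions is #P-complete under parsimonious reductions. Hence, for any #P function, $k_0$ repetitions give a list of $k_0$ numbers that contains the correct value except with probability $(1-\delta^*)^{k_0}$. By padding, one $N$ serves for all calls below.

We remove the list by the method of Cai and Hemachandra (1991). We compute the permanent of a $k_0\times k_0$ zero-one matrix, which is #P-hard (Valiant, 1979). Work modulo a prime $p>k_0^4$ of polynomial magnitude, and recurse on the dimension.

Given a $k\times k$ matrix $A$ over $\mathbb F_p$, choose a matrix $D(u)$ of polynomials of degree less than $k$ such that $D(1),\dots,D(k)$ are the submatrices in the first-row expansion of $A$. Lift its coefficients to $\{0,\dots,p-1\}$. The integer polynomial $\operatorname{per}D(u)$ has nonnegative coefficients of polynomial bit length. It can therefore be read from its value at a large power of two, and this value is a #P function.

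We thus obtain at most $k_0$ candidates for $\operatorname{per}D(u)\bmod p$, each of degree less than $k_0^2$. Since $p>k_0^4$, some $u_0\in\mathbb F_p$ separates all distinct candidates. One recursive call on $D(u_0)$ identifies the correct candidate, which gives $\operatorname{per}A$.

Using $k_0$ primes recovers the integer permanent. The total failure probability is at most $k_0^2(1-\delta^*)^{k_0}=o(1)$. ∎

### 3.2 When Sampling is Nearly Optimal

By the sparsification lemma, the randomized Exponential Time Hypothesis (ETH) says that no randomized algorithm decides 3-SAT with $s_0$ clauses in time $2^{o(s_0)}$ (Impagliazzo, Paturi and Zane, 2001).

**Theorem 2.** *Let $\sigma$ be ReLU, let $(\theta_N,x^*_N)$ be polynomial-time constructible, and put $b=\lceil N^\gamma\rceil$. Under randomized ETH there is a constant $C$ such that no algorithm with running time $2^{b/(\log N)^C}$ is a $(b,\delta)$-solver at $\theta_N$ for all large $N$.*

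For $n=m=N$ and $\gamma=1$, exact SHAP thus requires time $2^{n/\mathrm{polylog}\,n}$, which is close to the cost of enumerating all inputs.

*Proof.* We use the quasi-linear PCP theorem (Dinur, 2007). For a constant $\epsilon>0$, it maps a 3-CNF formula with $s_0$ clauses in polynomial time to one with $s_0\,\mathrm{polylog}\,s_0$ clauses. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least an $\epsilon$ fraction of the output clauses.

Take a satisfiable formula with $s_0$ clauses. Put $\mu=\lceil\log\log s_0\rceil$ and $M=2^\mu$. Restrict its first $\mu$ variables in all $M$ ways, and apply the PCP map to each restriction. By repeating each output formula and adding tautologies, we get formulas $\Psi_1,\dots,\Psi_M$ with a common number $s=s_0\,\mathrm{polylog}\,s_0$ of clauses and variables. If $\Psi_i$ is unsatisfiable, every assignment violates at least $\nu=\lceil\epsilon s/2\rceil$ of its clauses.

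Apply Proposition 2 with $\omega_i=2^{-i(s+4)}$ and $r=(M+1)(s+4)$. Now $K^2=O(Mr)=s_0\,\mathrm{polylog}\,s_0$. The hypotheses hold if we choose $N$ with $b=\Theta(s_0\log^{C_1}s_0)$, for a suitable constant $C_1$.

We have $p_i\ge2^{-s}$ if $\Psi_i$ is satisfiable, and $p_i=0$ otherwise. If $i$ is the first satisfiable index, then

$$\sum_j\omega_jp_j\in[2^{-s}\omega_i,\;2\omega_i].$$

These intervals are more than $2\cdot2^{-r}$ apart. So with probability at least $\delta^*$ we find a satisfiable restriction.

Iterating at most $\lceil3s_0/\mu\rceil$ times gives a satisfying assignment with probability $2^{-o(s_0)}$. We repeat the whole process $2^{o(s_0)}$ times and check each assignment, which decides 3-SAT. For $C=C_1+1$, each solver call takes time $2^{o(s_0)}$. This contradicts randomized ETH. ∎

## 4 Generalized Complexity Relations Between Networks

This section shows how to move an estimator from a network $\theta$ to a network $\theta+V$. The laws of $\theta+G$ and $\theta+V+G$ may be almost disjoint, so we cannot simply run the estimator at the new network.

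Fix $\beta\in[0,1]^m$ and define the readout

$$R(\theta)=\mathbb E_x\langle\beta,h^d(x)\rangle .$$

Let $K$ satisfy $\log N\le K^2\le N$.

**Definition 2.** A parameter vector is **$K$-tame** if it is a sum $\theta'+\theta''$ where:

- $\theta'$ is $(B+4)$-bounded;
- each layer of $\theta''$ maps every possible input to a vector of norm at most $K$. The possible inputs are $\{\pm1\}^n$ for the first layer and $\sigma(\mathbb R)^m$ for the others.

Let $\theta$ be $K$-tame. A direction $V$ is **$K$-moderate at $\theta$** if it is $K$-tame, is supported on one hidden layer $\ell$, and its *shift* $v(x)=V^\ell(h^{\ell-1}(x))$ satisfies

$$\Pr_{x,G}[\|v(x)\|\le K]\ge1/2.$$

Here $h^{\ell-1}$ is computed in the network $\theta+G$.

**Theorem 3.** *Let $V$ be rational and $K$-moderate at $\theta$, and let $K^2\log^2N\le b\le N$. There is a polynomial-time algorithm that receives $\theta+G$, makes at most $N$ calls to a $(b,\delta)$-estimator for $R$ at $\theta$, and returns both $R(\theta+G)$ and $R(\theta+V+G)$ to within $2^{-b/\log^2N-1}$. It succeeds with probability at least $\delta'>0$, where $\delta'$ depends only on $\delta$.*

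*In particular, it yields a $(b/\log^2N,\delta')$-estimator for $R$ at $\theta+V$.*

The proof, in Appendix F, studies the random function

$$\psi(t)=R(\theta+G+tV).$$

For ReLU networks, $\psi$ is piecewise linear and can have exponentially many pieces. The first lemma shows that it nevertheless behaves like an analytic function, up to an exponentially small error.

**Lemma 1.** *Let $V$ be $K$-moderate at $\theta$, and let $0\le k\le N$. Let $\Lambda$ be a fixed linear combination of evaluations at points of $[-2,2]$, whose coefficients have absolute sum at most $3N$. If $\Lambda$ vanishes on polynomials of degree less than $k$, then*

$$\mathbb E_G(\Lambda\psi)^2\le\exp(CK^2-ck).$$

The estimator is useful only for $t$ very close to $0$, and even there most of its answers may be wrong. The second lemma continues an analytic function from such data. Let $T_j$ denote the Chebyshev polynomials.

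**Lemma 2.** *Fix a rational $\lambda\in(0,1)$, a constant $\delta>0$, and any sufficiently large integer $E$. For $\log^2N\le b\le N$ there are at most $N$ explicit points $t_i\in[0,N^{-E}]$ and a randomized polynomial-time algorithm with the following property. Suppose that*

$$P(t)=\sum_{j<N}c_jT_j(t/2),\qquad|c_j|\le\lambda^j,$$

*and that rational numbers $y_i$ satisfy $|y_i-P(t_i)|\le2^{-b}$ for at least a $\delta$ fraction of the indices. Given the $y_i$, the algorithm returns $P(0)$ and $P(1)$ to within $2^{-\Omega(b/\log N)}$. Its success probability is at least a positive constant depending only on $\delta$.*

To prove Proposition 2, we apply Theorem 3 once per hidden layer. Each application replaces a few neurons by gates of a circuit that checks the formulas.

## Conclusion

For ReLU and sigmoid networks with at least two hidden layers, the hardness of exact SHAP does not depend on adversarial weights. It holds at random initialization and near every bounded network, for every constant success probability. An efficient exact method must therefore rely on something this model excludes, such as structure that dense noise destroys, very small width, or a different feature distribution.

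## References

- S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *STOC*, 2011.
- M. Arenas, P. Barceló, L. Bertossi and M. Monet. On the complexity of SHAP-score-based explanations. *JMLR*, 2023.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- D. Boetius, S. Bassan, G. Katz, S. Leue and T. Sutter. Verified SHAP: provable bounds for exact Shapley values of neural networks. *ICML*, 2026.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Bouland, B. Fefferman, Z. Landau and Y. Liu. Noise and the frontier of quantum supremacy. *FOCS*, 2021.
- J.-Y. Cai and L. Hemachandra. A note on enumerative counting. *Information Processing Letters*, 1991.
- J.-Y. Cai, A. Pavan and D. Sivakumar. On the hardness of permanent. *STACS*, 1999.
- A. Daniely, N. Srebro and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. *NeurIPS*, 2023.
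- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- D. Gamarnik and E. Kızıldağ. Computing the partition function of the Sherrington–Kirkpatrick model is hard on average. *Annals of Applied Probability*, 2021.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.
- S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- R. Marzouk, S. Bassan, G. Katz and C. de la Higuera. On the computational tractability of the (many) Shapley values. *AISTATS*, 2025a.
- R. Marzouk, S. Bassan and G. Katz. SHAP meets tensor networks: provably tractable explanations with parallelism. *NeurIPS*, 2025b.
- Y. Quek. Quantum advantage from random geometrically-two-local Hamiltonian dynamics. arXiv:2510.06321, 2025.
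- M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
- M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 1997.
- L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 1979.
- G. Van den Broeck, A. Lykov, M. Schleich and D. Suciu. On the tractability of SHAP explanations. *JAIR*, 2022.
- W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

# Appendix

Appendices A and B discuss limitations and related work. Appendix C proves the probabilistic estimates used later. Appendices D to G prove Lemma 1, Lemma 2, Theorem 3 and Proposition 2, in that order.

## A Limitations and Future Work

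The lower bounds concern exact or high-accuracy computation, since sampling achieves any inverse-polynomial error in polynomial time. They assume constant depth, constant noise magnitude and uniform features.

Our reduction uses the whole explanation vector through (1). It therefore does not cover a single prescribed feature. Nor does it cover local Baseline SHAP, whose values sum to an easily computed number. We leave these cases open, along with ReLU networks that have one hidden layer.

## B Extended Related Work

**The complexity of SHAP.** Deriving hardness from the efficiency axiom is standard (Van den Broeck et al., 2022; Arenas et al., 2023; Marzouk et al., 2025a). Our new step is to prove that the expected output $F$ is hard near every bounded network. In particular, Theorems 1 and 2 also hold for estimators of $F$. Wu et al. (2026) give algorithms that beat sampling by a polynomial factor for a related problem, with random weights, Gaussian inputs and inverse-polynomial error.

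**Smoothed hardness for neural networks.** Daniely, Srebro and Vardi (2023) and Soltanalian (2026) prove that learning and verification, respectively, remain hard under parameter noise. In those results the base network is chosen adversarially. Here it is given to the reduction.

**Worst-case to average-case reductions.** Interpolation along a line through a random instance goes back to Lipton (1991). Cai, Pavan and Sivakumar (1999) combined it with list decoding. Real-valued versions exist for permanents, quantum circuits and spin glasses (Aaronson and Arkhipov, 2011; Bouland et al., 2021; Gamarnik and Kızıldağ, 2021). Those problems come with polynomial or analytic dependence on the parameters, which ReLU networks lack. Lemma 1 supplies a substitute, by a two-sample second-moment argument in the spirit of Diaconis and Freedman (1984).

Lemma 2 starts from the interpolation step of Sudan (1997). Robust real decoders for the case where most answers are correct were given by Bouland et al. (2021) and Quek (2025).

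## C Regularity of Perturbed Networks

We use three standard inequalities (Boucheron, Lugosi and Massart, 2013). Each of the following has tails $Ce^{-cu^2}$ about its mean:

1. a $C$-Lipschitz function of a standard Gaussian vector;
2. a convex $C$-Lipschitz function of a uniform $x\in\{\pm1\}^n$;
3. a function $\mu$ of a uniform $x\in\{\pm1\}^n$ with $\sum_i(\mu(x^{\oplus i})-\mu(x))^2\le C$ everywhere, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped.

**Lemma 3.** *Let $\|A\|\le C$, let $\chi$ be $C$-Lipschitz, and let $\Gamma$ be a standard Gaussian vector independent of $x$. Then $\chi(Ax+\Gamma)$ has tails $Ce^{-cu^2}$ about its mean.*

*Proof.* By inequality 1, it suffices to verify the condition of inequality 3 for $\mu(x)=\mathbb E_\Gamma\chi(Ax+\Gamma)$. Fix $x$, and put

$$\xi_i=-2x_iAe_i,\qquad L_i=\exp(\langle\xi_i,\Gamma\rangle-\|\xi_i\|^2/2)-1.$$

A Gaussian change of measure gives

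$$\mu(x^{\oplus i})-\mu(x)=\mathbb E_\Gamma\bigl[(\chi(Ax+\Gamma)-\mu(x))L_i\bigr].$$

We have $\mathbb E L_iL_j=e^{\langle\xi_i,\xi_j\rangle}-1$. Expand the exponential, and use that the spectral norm is submultiplicative for entrywise products. The Gram matrix of the $L_i$ then has norm at most $e^{4\|A\|^2}$. Hence

$$\sum_i(\mu(x^{\oplus i})-\mu(x))^2\le e^{4\|A\|^2}\operatorname{Var}_\Gamma\chi(Ax+\Gamma)\le C.\qquad∎$$

Call an event *overwhelming* if its probability is at least $1-Ce^{-cN}$.

Run the network $\theta+G$ on independent uniform inputs $x,x'$. Let $\Sigma_\ell$ be $\tau^2/n_\ell$ times the $2\times2$ Gram matrix of $(h^{\ell-1}(x),1)$ and $(h^{\ell-1}(x'),1)$. Given the inputs and the earlier layers, the pairs $(z_j^\ell(x),z_j^\ell(x'))$, $j\in[m]$, are independent Gaussian vectors with covariance $\Sigma_\ell$.

**Lemma 4.** *Let $\theta$ be $K$-tame and let $\ell\le d$.*

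*(a) With overwhelming probability, $\theta^\ell(h^{\ell-1}(x))$, $z^\ell(x)$ and $h^\ell(x)$ have norm at most $C\sqrt m$.*

*(b) With overwhelming probability, both eigenvalues of $\Sigma_\ell$ lie in $[c,C]$.*

*(c) If $V$ is $K$-moderate at $\theta$, then $\Pr[\|v(x)\|>CK+u]\le Ce^{-cu^2}+Ce^{-cN}$ for all $u\ge0$.*

*Proof.* Write $\theta=\theta'+\theta''$ as in Definition 2, and let $W$ be the first weight matrix of $\theta'$.

**(a)** The function $\|Wx\|$ is convex and $C$-Lipschitz, with second moment $\|W\|_F^2\le Cm$. By inequality 2, it is at most $C\sqrt m$ with overwhelming probability. The vector $G^1(x)$ has law $\mathcal N(0,\tau^2(1+1/n)I_m)$ and is independent of $x$. For $2\le i\le d$, the Gaussian matrix $G^i$, including its bias column, has norm at most $C$ with overwhelming probability. Now induct on the layer, using $K\le\sqrt m$ and $\|\sigma(z)\|\le\|z\|+\sqrt m$.

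**(b)** The upper bound follows from (a), and is immediate for $\ell=1$. The lower bound for $\ell=1$ holds because $|\langle x,x'\rangle|\le n/2$ with overwhelming probability.

Suppose the claim holds for $\ell$. By (a), for at least half of the neurons $j$, the pair $(z_j^\ell(x),z_j^\ell(x'))$ has conditional mean of norm at most $C$. Each such pair has probability at least $c$ of lying in $[2,3]\times[-3,-2]$, and likewise in $[-3,-2]\times[2,3]$. By the Chernoff bound, with overwhelming probability there are at least $cm$ neurons of each kind.

Pair a neuron of the first kind with one of the second. Their activations on $x,x'$ form a $2\times2$ matrix with diagonal entries at least $0.8$ and off-diagonal entries in $[0,0.2]$. Its least singular value is at least $0.6$. Summing over $cm$ disjoint pairs gives $\Sigma_{\ell+1}\succeq cI$.

**(c)** Let $V=V'+V''$ be supported on layer $\ell$. Let $v'(x)$ be the shift of $V'$ in the network $\theta'+G$. When $\|G^i\|\le C$ for $2\le i\le d$, the activations of $\theta+G$ and $\theta'+G$ differ by at most $CK$ in each layer. So $\|v-v'\|\le CK$ with overwhelming probability, and $\Pr[\|v'\|\le CK]\ge0.4$. It remains to show that $\|v'\|$ concentrates.

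For $\ell=1$, use inequality 2. For $\ell\ge2$, write $G^i=\tau\Gamma^i/\sqrt m$. Regard $\|v'\|$ as a function of $Wx+G^1(x)$ and the entries of $\Gamma^2,\dots,\Gamma^{\ell-1}$. Restrict it to the overwhelming set on which the first argument and all the $\Gamma^i$ have norm at most $C\sqrt m$. Any two points of this set satisfy

$$\|z^i-\hat z^i\|\le C\|z^{i-1}-\hat z^{i-1}\|+C\|\Gamma^i-\hat\Gamma^i\|_F .$$

The restricted function is thus $C$-Lipschitz, and it has a $C$-Lipschitz extension to the whole space. Lemma 3 applies to this extension after rescaling the first argument.

In both cases, the concentrated variable is at most $CK$ with constant probability. Its mean is therefore at most $CK$, and (c) follows. ∎

## D Approximate Analyticity (Proof of Lemma 1)

Let $V$ be supported on layer $\ell$. Let $Y(x,t)=\langle\beta,h^d(x)\rangle$ in the network $\theta+G+tV$. The depth is constant and $\sigma$ grows at most linearly, so $\mathbb E Y(x,t)^4\le N^C$ for $|t|\le2$. Since $K^2\ge\log N$, this proves the lemma for $k\le CK^2$. Assume from now on that $k>CK^2$, with $C$ large.

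For independent $x,x'$,

$$\mathbb E(\Lambda\psi)^2=\mathbb E\bigl[\Lambda Y(x,\cdot)\;\Lambda Y(x',\cdot)\bigr].\tag{2}$$

Let $\mathcal F$ be generated by $x$, $x'$, all layers of $G$ other than $\ell$, and the vector $G^\ell(h^{\ell-1}(x'))$. It determines the whole function $Y(x',\cdot)$, as well as $v=v(x)$ and $\Sigma_\ell$.

Given $\mathcal F$, the layer-$\ell$ preactivation at $x$ is $\mu+\eta Z+tv$. Here $Z\sim\mathcal N(0,I_m)$, the quantities $\mu,\eta$ are determined by $\mathcal F$, and $\eta^2\ge\lambda_{\min}(\Sigma_\ell)$. So $Y(x,t)=\chi(\mu+\eta Z+tv)$ for a function $\chi$ determined by $\mathcal F$.

Define the event

$$\mathcal E=\{\eta>0\ \text{ and }\ (2\|v\|/\eta)^2\le k/e^3\}\in\mathcal F.$$

By Lemma 4(b,c) and $CK^2<k\le N$, its complement has probability at most $Ce^{-ck}$.

On $\mathcal E$, write $v=\|v\|\hat v$ with $\hat v$ a unit vector. A Gaussian change of measure and the generating function of the Hermite polynomials give

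$$\mathbb E[Y(x,t)\mid\mathcal F]=\sum_{j\ge0}\frac{(t\|v\|/\eta)^j}{j!}\,\mathbb E\bigl[Y(x,0)\,\mathrm{He}_j(\langle\hat v,Z\rangle)\mid\mathcal F\bigr].$$

Put $Y_0=\mathbb E[Y(x,0)^2\mid\mathcal F]^{1/2}$. By Cauchy–Schwarz, the $j$th expectation is at most $Y_0\sqrt{j!}$ in absolute value. For $|t|\le2$, the terms with $j\ge k$ therefore have absolute sum at most

$$Y_0\sum_{j\ge k}\frac{(k/e^3)^{j/2}}{\sqrt{j!}}\le Y_0\sum_{j\ge k}e^{-j}\le2e^{-k}Y_0 ,$$

where we used $j!\ge(j/e)^j$. The functional $\Lambda$ annihilates the remaining terms. Hence, on $\mathcal E$,

$$\bigl|\mathbb E[\Lambda Y(x,\cdot)\mid\mathcal F]\bigr|\le6Ne^{-k}Y_0.$$

By Cauchy–Schwarz, $\mathcal E$ contributes at most $N^Ce^{-k}$ to (2). By Hölder's inequality and the fourth-moment bound, its complement contributes at most $N^C\Pr[\mathcal E^c]^{1/2}$. The sum is at most $\exp(CK^2-ck)$. ∎

## E Continuation from Mostly Wrong Data (Proof of Lemma 2)

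Divide $P$ and the data by a constant, so that $P$ belongs to

$$\mathcal P=\Bigl\{\sum_{j<N}c_jT_j(t/2):\ |c_j|\le c\lambda^j\Bigr\}.$$

On a small complex neighborhood of $[-2,2]$ we have $|T_j(t/2)|\le\lambda^{-j/2}$ for all $j$. We may therefore choose rational $c$ and $\rho\in(0,1)$ such that every member of $\mathcal P$ has modulus at most $1/2$ within distance $\rho$ of $[-2,2]$.

Put

$$L=\lceil3/\delta\rceil,\qquad k=\Bigl\lfloor\frac b{E\log N}\Bigr\rfloor,\qquad J=L^2k,\qquad\varepsilon=N^{-Ek},\qquad t_*=\rho N^{-E}.$$

Assume $E\ge10L+8$. Then $J\le N$ and $2^{-b}\le\varepsilon\le2^{-b/2}$. The query points are $t_i=t_*u_i$, where $u_i=i/J$ for $i\in[J]$.

Let $p(u)$ be the degree-$k$ Taylor polynomial of $P(t_*u)$ at $0$. Cauchy's estimate gives $|p(u)-P(t_*u)|\le\varepsilon$ on $[0,1]$, and so $|p|\le1$ there. Clip the $y_i$ to $[-1,1]$. At least $\delta J>2Lk$ indices satisfy $|y_i-p(u_i)|\le2\varepsilon$.

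**Step 1: an approximate algebraic equation.** Find a nonzero polynomial $Q(u,y)$, of degree at most $Lk$ in $u$ and at most $L$ in $y$, that vanishes at every $(u_i,y_i)$. This homogeneous linear system has more unknowns than equations. Scale $Q$ so that its largest coefficient has absolute value 1.

The polynomial $Q(u,p(u))$ has degree at most $2Lk$. It is $O(k\varepsilon)$ at more than $2Lk$ points of $[0,1]$, which are at least $1/N$ apart. Lagrange interpolation gives

$$|Q(u,p(u))|\le\eta:=N^{(2L+3)k}\varepsilon\qquad(u\in[0,1]).\tag{3}$$

**Step 2: choosing a branch.** Write $Q=\sum_jQ_j(u)y^j$. Fix $j_0$ such that $Q_{j_0}$ has a coefficient of absolute value 1. Divide $[0,1]$ into $N^2$ equal intervals. Call such an interval $U$ *good* if:

- it is at distance at least $N^{-2}$ from every complex root of $Q_{j_0}$;
- for each $j\in[L]$, the polynomial $u\mapsto(\partial_y^jQ)(u,p(u))$ has constant sign on $U$, where the sign may be $0$.

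All but $O(k)$ intervals are good. The algorithm picks $U$ at random and guesses the $L$ signs. With probability at least $3^{-L}/2$, the interval is good and the guess is correct. Assume that this happens.

For $u\in U$ and each root $\zeta$ of $Q_{j_0}$, we have $|u-\zeta|\ge\frac12N^{-2}\max(1,|\zeta|)$. By Vieta's formulas, the modulus of the leading coefficient times $\prod_\zeta\max(1,|\zeta|)$ is at least $2^{-Lk}$. Therefore

$$|Q_{j_0}(u)|\ge(4N^2)^{-Lk}\ge N^{-3Lk}.\tag{4}$$

Let $\mathcal C(u)$ be the set of $y\in[-1,1]$ such that $|Q(u,y)|\le\eta$ and the derivatives $\partial_y^jQ(u,y)$, $j\in[L]$, have the guessed signs. It contains $p(u)$ by (3).

Thom's lemma says that prescribing the signs of a univariate polynomial and all its derivatives defines a connected set (Basu, Pollack and Roy, 2006). Apply it to $\partial_yQ(u,\cdot)$. On the resulting set $Q(u,\cdot)$ is monotone, so $\mathcal C(u)$ is an interval.

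Suppose its length is $w>0$. Interpolation at $L+1$ equally spaced points of its closure bounds every coefficient of $Q(u,\cdot)$ by $(L+1)(2L/w)^L\eta$. Comparing with (4),

$$w^L\le N^{(5L+4)k}\varepsilon\le\sqrt\varepsilon .$$

For rational $u$, real root isolation finds a number within $\varepsilon$ of $\mathcal C(u)$ in polynomial time. So we can now evaluate $P$ at **any** rational point of $U'=t_*U$, with error at most a rational bound $\varepsilon_1=O(\varepsilon^{1/(2L)})=2^{-\Omega(b)}$.

**Step 3: analytic continuation.** Evaluate $P$ in this way at $N^3+1$ equally spaced points of $U'$. By linear programming, find $\tilde P\in\mathcal P$ that agrees with these evaluations to within $\varepsilon_1$. The program is feasible because $P\in\mathcal P$. Output $\tilde P(0)$ and $\tilde P(1)$, undoing the initial scaling.

The difference $\Delta=P-\tilde P$ has degree less than $N$ and has modulus at most $2\varepsilon_1$ on the grid. Markov's polynomial inequality gives

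$$\max_{U'}|\Delta'|\le\frac{2N^2}{|U'|}\max_{U'}|\Delta|,$$

so $|\Delta|\le4\varepsilon_1$ on $U'$. Also, $|\Delta|\le1$ within distance $\rho$ of $[-2,2]$.

Let $t_0$ be the midpoint of $U'$, and put $\varrho=\rho/|U'|=N^{E+2}$. Apply Hadamard's three-circles theorem to

$$\zeta\mapsto\Delta\Bigl(t_0+\tfrac{|U'|}4(\zeta+\zeta^{-1})\Bigr)\qquad\text{on }1\le|\zeta|\le\varrho .$$

The inner circle maps onto $U'$. On $|\zeta|=\varrho/2$ we obtain the bound $(4\varepsilon_1)^{1/\log\varrho}=2^{-\Omega(b/\log N)}$. The image of this circle is an ellipse enclosing the disc of radius $\rho/16$ about $t_0$. By the maximum principle, the bound holds on that disc.

Next apply the three-circles theorem to $\Delta$ with radii $\rho/16$, $\rho/8$ and $\rho$. This lets us move the small disc by $\rho/16$ along the real axis, at the cost of raising the bound to the power $3/4$. A constant number of moves reaches both $0$ and $1$. ∎

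## F Moving an Estimator (Proof of Theorem 3)

Let $P=\sum_{j<N}c_jT_j(t/2)$ interpolate $\psi$ at the $N$ Chebyshev nodes of $[-2,2]$.

Each $c_j$ is a linear combination of values of $\psi$, with coefficients of absolute sum at most 2. This functional vanishes on polynomials of degree less than $j$. For fixed $t\in[-2,2]$, the functional $\psi(t)-P(t)$ has coefficients of absolute sum at most $2N+1$, and it vanishes on polynomials of degree less than $N$.

Apply Lemma 1, Markov's inequality and a union bound. They give a rational constant $\lambda<1$ and a number $A=2^{\lceil CK^2\rceil}$ such that, with probability $1-o(1)$,

$$|c_j|\le A\lambda^j\quad(j<N),\qquad|\psi(t)-P(t)|\le A\lambda^N\tag{5}$$

at any prescribed $N+2$ points $t$. We take these points to be $0$, $1$ and the query points $t_i$ of Lemma 2.

Run the estimator on each $\theta+G+t_iV$. The entries of a tame vector are at most $N^C$, and every entry of $G$ has variance at least $N^{-C}$. If $E$ is large enough, the law of each query is therefore within $o(1)$ in total variation of the law of $\theta+G$.

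The expected fraction of correct answers is thus at least $\delta-o(1)$. With probability at least $\delta/3$, both (5) holds and at least a $\delta/2$ fraction of the answers are correct. This needs no independence between the answers.

After division by $A$, each correct answer is within $2^{-b}+\lambda^N\le2^{-cb}$ of $P(t_i)/A$. Lemma 2, applied with $cb$ bits and fraction $\delta/2$, then gives $\psi(0)$ and $\psi(1)$ with error at most

$$A\bigl(2^{-cb/\log N}+\lambda^N\bigr)\le2^{-b/\log^2N-1}.$$

The inequality uses $K^2\le b/\log^2N$. For large $N$, the success probability is bounded below in terms of $\delta$ alone.

To obtain an estimator at $\theta+V$, subtract $V$ from its input and run this algorithm. ∎

## G Planting a Circuit (Proof of Proposition 2)

**The circuit.** Choose an ordered set $I_1$ of $Ms$ neurons in layer 1, and an ordered set $I_\ell$ of $M$ neurons in each layer $2\le\ell\le d$. These choices are uniform and independent. There is enough room, because $Ms\le K^2\le N$.

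Assign one neuron of $I_1$ to each clause, and one neuron of each later set to each formula. Put $g=\lceil16\sqrt s\,q/\nu\rceil$. Let $H=g$ for ReLU and $H=1$ for sigmoid. Replace the affine maps of the chosen neurons by the following *gates*.

- **Layer 1.** The neuron of clause $j$ gets $g(1-2u_j(x))$. Here $u_j(x)$ is the number of true literals in the clause, which is affine in $x$.
- **Layer 2.** The neuron of $\Psi_i$ gets $4q(1-2Y_i/\nu)$. Here $Y_i$ is the sum of the activations of its clause neurons, divided by $H$.
- **Later layers.** Let $h$ be the activation of the previous neuron of $\Psi_i$. The next one gets $4h-2q$ for ReLU, and $4q(2h-1)$ for sigmoid.

Let $V_\ell$ be the change in layer $\ell$, and put $\theta_{(\ell)}=\theta+V_1+\dots+V_\ell$, with $\theta_{(0)}=\theta$.

**Tameness.** The first-layer gates always output a vector of norm at most $5g\sqrt{Ms}\le K/2$. For sigmoid, each later gate always has absolute value $O(qs/\nu)$. For ReLU, the later gates have biases $O(q)$, and their weight rows have disjoint supports and norm at most 4. Deleting rows does not increase a spectral norm. So every $V_\ell$ and every $\theta_{(\ell)}$ is $K$-tame.

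**Correctness under noise.** In $\theta_{(d)}+G$, the preactivation of a chosen neuron is its gate value plus a noise term. Let $\zeta^\ell$ be the vector of noise terms in $I_\ell$. Given $x$ and the earlier layers, its entries are independent centered Gaussians. By Lemma 4(b), their variance is at most $C$ with overwhelming probability. Since $q^2\ge Cr\ge CMs$ and $N\ge Cr$,

$$\Pr_{x,G}\bigl[\|\zeta^\ell\|>q\text{ for some }\ell\bigr]\le2^{-4r}.\tag{6}$$

Suppose that all $\|\zeta^\ell\|\le q$. A clause gate has value $g$ if its clause is violated, and at most $-g$ otherwise. For both activations this implies

$$\bigl|h_j^1/H-\mathbf 1[\text{clause }j\text{ is violated}]\bigr|\le2(1+|\zeta_j^1|)/g .$$

For ReLU, this follows from the Lipschitz property. For sigmoid, it is trivial when $|\zeta_j^1|\ge g/2$, and otherwise the left side is at most $e^{-g/2}\le2/g$.

Summing over clauses, $Y_i$ differs from the number of violated clauses of $\Psi_i$ by at most $2(s+\sqrt s\,q)/g\le\nu/4$. So the layer-2 preactivation of $\Psi_i$ is

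- at least $q$ if $x$ satisfies $\Psi_i$;
- at most $-q$ if $x$ violates at least $\nu$ of its clauses.

The later gates preserve both conclusions. On the same event, all gates after layer 1 have absolute value $O(qs/\nu)$. Hence the gate vector of every layer has norm at most $K/2$.

**The readout.** Let $z_i$ be the last-layer preactivation of $\Psi_i$. Put $o_i=\sigma(z_i)$ for sigmoid, and $o_i=\sigma(z_i+1)-\sigma(z_i)$ for ReLU. Then $o_i\in[0,1]$ always. In the two cases above, $o_i$ equals $1$ and $0$ respectively, exactly for ReLU and up to $e^{-q}$ for sigmoid.

By (6) and Markov's inequality, with probability at least $1-2^{-r}$ over $G$, the noise bound fails for at most a $2^{-3r}$ fraction of inputs. In that case

$$\Bigl|\sum_i\omega_i\,\mathbb E_xo_i-\sum_i\omega_ip_i\Bigr|\le2^{-r-1}\tag{7}$$

for some $p_i$ in the required ranges.

Let $\beta$ have entry $\omega_i$ at the last neuron of $\Psi_i$, and zeros elsewhere. For sigmoid, the first sum in (7) is $R(\theta_{(d)}+G)$. For ReLU it is

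$$R(\theta_{(d)}+V_++G)-R(\theta_{(d)}+G),$$

where $V_+$ adds 1 to the biases in $I_d$. The shift of $V_+$ has norm $\sqrt M\le K$, so $V_+$ is $K$-moderate at $\theta_{(d)}$.

**The directions $V_\ell$ are moderate.** Fix $I_1,\dots,I_{\ell-1}$, and compute $h^{\ell-1}$ in $\theta_{(\ell-1)}+G$. The shift of $V_\ell$ is the gate vector minus the restriction of $\theta^\ell(h^{\ell-1})$ to $I_\ell$.

The gate vector has norm at most $K/2$ with probability $1-o(1)$, as shown above. The vector $\theta^\ell(h^{\ell-1})$ is independent of $I_\ell$. By Lemma 4(a), it has norm at most $C\sqrt m$ with overwhelming probability. On that event, its restriction has mean squared norm at most $C|I_\ell|\le CMs$ over the choice of $I_\ell$.

If the constant in $K$ is large enough, the restriction therefore has norm above $K/2$ with probability at most $1/8$ over $(I_\ell,x,G)$. For at least half of the choices of $I_\ell$, the conditional probability is at most $1/4$, and then $V_\ell$ is $K$-moderate at $\theta_{(\ell-1)}$. With probability at least $2^{-d}$ this holds for all layers. Fix such a choice of the sets, which is independent of $G$.

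**The reduction.** We chain the following steps.

1. By (1), the solver gives a $(b/2,\delta/2)$-estimator for $F$ at $\theta$.
2. Let $V_0$ add $\beta$ to the output weights. Then
$$F(\theta+G+tV_0)=F(\theta+G)+tR(\theta+G).$$
This function is affine in $t$, with coefficients at most $N^C$ with probability $1-o(1)$. So (5) holds for it directly, and the algorithm of Appendix F recovers its values at $0$ and $1$. Their difference is an estimator for $R$ at $\theta$.
3. Apply Theorem 3 to $V_1,\dots,V_d$ in turn. This gives an estimator for $R$ at $\theta_{(d)}$.
4. Draw $G$. For sigmoid, run this estimator on $\theta_{(d)}+G$. For ReLU, apply Theorem 3 once more with $V_+$, and subtract the two outputs.

There are at most $d+2$ decoding stages. Each divides the number of accurate bits by $\log^2N$ and multiplies the number of solver calls by at most $N$. Since $b\ge K^2(\log N)^{2d+6}$, every stage starts with at least $K^2\log^2N$ bits, and the final error is at most $2^{-r-1}$.

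Each stage succeeds with a positive probability that depends only on the success probability of the previous stage. Together with (7), this proves the proposition. ∎
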